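# Confidence Intervals for the Multi-Task Interquartile Mean That Are Instance-Optimal up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Summary

A reinforcement learning (RL) algorithm is usually run a few times on each of many tasks, and the interquartile mean (IQM) of the pooled scores is reported. Much of the spread in these scores can come from differences between tasks, which are not sampling noise. We construct a confidence interval with guaranteed coverage that exploits this structure. On every benchmark, it is as tight as any valid interval that uses a fixed fraction of the runs, including an interval designed for that benchmark. We assume a fixed set of tasks, independent runs, and the same number $N\ge2$ of runs on each task.

## Contribution(s)

1. Under these assumptions, we give an explicit confidence interval for the multi-task IQM with guaranteed coverage. The score distributions are arbitrary and may be unbounded.

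   **Context:** The interval in *Confidence Intervals for the Interquartile Mean* (RLJ, 2026) assumes identically distributed, bounded scores. Our treatment of the variance adapts that of Maurer & Pontil (2009).

2. We prove that, at confidence levels of at least 75%, the interval is optimal on every benchmark up to a universal constant factor in the number of runs. The factor does not depend on the number of tasks, the confidence level, or the distributions. The same holds for deciding which of two algorithms is better.

   **Context:** This is the primary contribution. The standard of comparison is the two-point bound of Le Cam and of Donoho & Liu (1991). We know of no earlier result of this kind for the IQM.

3. Under regularity conditions at the quartiles, we show that the interval can be tuned to come arbitrarily close to the best possible asymptotic width. We also give a benchmark on which every bound computed from a confidence band is looser by a factor that grows polynomially in the number of tasks, at any fixed confidence level of at least 87.5%.

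   **Context:** Confidence bands underlie the approach of Anderson (1969) and of RLJ (2026). Our comparisons are theoretical, and our constants are not optimized.

## Abstract

We study confidence intervals for the interquartile mean of scores pooled over $M$ fixed tasks, with $N\ge2$ independent runs per task and no assumptions on the score distributions. We construct an interval with guaranteed coverage and prove that it is instance-optimal up to a universal constant $c>0$. At any confidence level of at least 75%, whatever a valid procedure can certify about the IQM with at most $cN$ runs per task, our interval certifies with $N$. Under regularity conditions at the quartiles, a tuning brings it arbitrarily close to the optimal asymptotic width. In contrast, on an explicit benchmark and at a fixed level of at least 87.5%, every bound obtained from a confidence band for the distribution function is looser by a factor of order at least $\min\{M^{1/2},(MN)^{1/4}\}$.

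## 1 Introduction

Agarwal et al. (2021) proposed summarizing an RL algorithm by the IQM of its scores over all tasks and runs, together with a stratified bootstrap interval. That interval has no finite-sample guarantee, and they observed that it undercovers with three runs per task. RLJ (2026) defined the IQM as a parameter and derived intervals with guaranteed coverage from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. It left open how to treat unbounded scores, and whether tighter valid intervals exist.

Two issues separate that result from the way the IQM is used.

First, benchmark scores are not identically distributed. The DKW argument can be repaired to allow this, but the resulting width still scales with the interquartile range of the pooled scores. It does so even if every task is deterministic. The stratified bootstrap is narrow because it responds only to variation within tasks.

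Second, it is not known how narrow a valid interval can be. A worst-case answer would be of little use, because benchmarks differ greatly. The relevant question is how tight a valid interval can be on the benchmark at hand, and whether one interval can achieve this on all benchmarks.

We answer this question up to a constant factor in the number of runs. The main difficulty is that the IQM is not a smooth parameter. A gap in the pooled distribution near a quartile may dominate the error or may be harmless, depending on where it lies and on the within-task variance there. An optimal interval must adapt to both possibilities without a union bound over tasks or scales.

**Summary of contributions.** Section 5 constructs the interval and proves coverage (Theorem 1). Section 6 proves instance optimality (Theorem 2 and Corollaries 1 and 2). Section 7 compares the interval with the normal approximation (Theorem 3) and with confidence bands (Theorem 4), and shows that two runs per task are necessary for Theorem 2.

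## 2 Background and Notation

**Benchmarks.** A benchmark is a tuple $\mathbf F=(F_1,\dots,F_M)$ of cumulative distribution functions (CDFs) on $\mathbb R$. We observe independent scores $X_{k,i}\sim F_k$ for $k\le M$ and $i\le N$, and we put $n=MN$. Unless stated otherwise, $N\ge2$.

The pooled CDF is $F=\frac1M\sum_kF_k$, and $\hat F$ is the empirical CDF of all $n$ scores. Let $Q(p)=\min\{x:F(x)\ge p\}$, $Q_1=Q(1/4)$ and $Q_3=Q(3/4)$. The parameter of interest is
$$\theta=\theta(\mathbf F)=\mathrm{IQM}(F)=2\int_{1/4}^{3/4}Q(p)\,dp .$$

**Guaranteed coverage.** Throughout, $\delta\in(0,1/4]$. A possibly randomized statistic $L$ is a *valid lower bound at level $\delta$* if $\Pr(L\le\theta)\ge1-\delta$ for every benchmark with $M$ tasks.

**Within-task variance.** For a bounded function $f$, define
$$\sigma(f)^2=\frac1M\sum_k\operatorname{Var}_{F_k}(f),\qquad
\hat\sigma(f)^2=\frac1M\sum_k\frac{1}{N(N-1)}\sum_{i<j}\big(f(X_{k,i})-f(X_{k,j})\big)^2 .$$
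Both $\sigma$ and $\hat\sigma$ are seminorms. We write $s(x)$ and $\hat s(x)$ for their values at the indicator of $(-\infty,x]$. The notation $x-$ denotes a left limit, and $\Phi$ is the standard normal CDF.

**Property 1 (Bernstein and Berry–Esseen inequalities).** Let $S$ be a sum of independent centered variables, each at most $R$ in absolute value, and let $v=\operatorname{Var}S$. For $\kappa>0$,
$$\Pr\big(S>\sqrt{2v\kappa}+R\kappa/3\big)\le e^{-\kappa}.$$
If $v>0$, then $\Pr(S>z\sqrt v)\le1-\Phi(z)+0.56R/\sqrt v$ for every $z$ (Shevtsova, 2010).

**Property 2 (two-point bound).** The affinity $A(P,P')=\int\sqrt{dP\,dP'}$ is multiplicative over independent observations and cannot decrease when the data are processed. Hence, if some event has probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$, then
$$A(P,P')\le2\sqrt{\delta(1-\delta)}\le\delta^{1/10}.$$

## 3 Related Work

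**Intervals based on confidence bands.** Anderson (1969) evaluated the mean at the edge of a confidence band, and RLJ (2026) did the same for the IQM. Bretagnolle's inequality extends DKW bands to non-identical distributions at the cost of a factor $e$ in the failure probability (Shorack & Wellner, 1986; Périer et al., 2026). Jordan et al. (2020) combined per-task bands to bound a different aggregate score. Theorem 4 shows a limitation of every band for the pooled CDF.

**Tight intervals for means (not for the IQM).** Maurer & Pontil (2009) and Howard et al. (2021) gave variance-adaptive bounds, and Spertus et al. (2024) treated stratified samples. Romano & Wolf (2000) showed that guaranteed coverage is compatible with the Gaussian asymptotic width. Gaffke's bound is now known to have both properties (Vlassis & Thomas, 2026; Ming et al., 2026). Zhu & Duchi (2026) characterized the testability of a nonnegative mean by Hellinger distance.

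**Trimmed means (not instance-optimal).** Stigler (1973) derived the limit law of the trimmed mean, which need not be normal when there is a gap at a trimming point. He (2027) determined how many identically distributed observations a bounded valid interval requires.

**Instance optimality (other problems).** Local two-point comparisons appear in the work of Cai et al. (2013). They are not always attainable: Compton & Valiant (2025) give location problems in which no estimator comes close to them.

**Ideas that we borrow.** The representation in Section 4 is a difference of two formulas of Rockafellar & Uryasev (2000). We spend part of the failure probability on a nuisance parameter, as Berger & Boos (1994) do. Lemma 2 uses the pairing argument of Hoeffding (1963). Lemma 5 uses chaining with a superadditive variance, in the manner of Móricz et al. (1982).

## 4 The IQM of a Benchmark

For $l\le u$, let $f_{l,u}(x)=\min\{\max\{x,l\},u\}$ and
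$$\mu(l,u)=\mathbb E_Ff_{l,u}-\frac{l+u}4=\frac l2+\int_l^u\Big(\frac34-F\Big)=\frac u2-\int_l^u\Big(F-\frac14\Big).\tag{1}$$
Define $\hat\mu$ in the same way from $\hat F$. For fixed $l$ and $u$, it is an average of independent bounded variables. Write $[y]=f_{1/4,3/4}(y)$.

**Lemma 1.**

(a) $\theta=2\mu(Q_1,Q_3)$, and $\theta\ge2\mu(Q_1,u)$ for every $u\ge Q_1$.

(b) If $G$ is a CDF with $G(u)\ge3/4$, then $\mathrm{IQM}(G)=u-2\int_{-\infty}^u([G]-\frac14)$.

*Proof.* We have $\int_{1/4}^{3/4}(Q(p)-Q_1)\,dp=\int_{Q_1}^{Q_3}(\frac34-F)$ by Fubini's theorem. The integrand $\frac34-F$ is positive before $Q_3$ and nonpositive from $Q_3$ on, which proves (a). For (b), apply the last form in (1) at the quartiles of $G$. The function $[G]-\frac14$ equals $0$ before the first quartile and $\frac12$ from the third quartile on. □

By Lemma 1(a), a lower bound must consider every candidate for $l$, but it may choose $u$.

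## 5 Confidence Intervals for the IQM

### 5.1 High-Confidence Lower Bound on IQM

Fix $\kappa\ge1$ and $0\le z\le\sqrt{2\kappa}$, and put $\varepsilon=\sqrt{\kappa/n}$. If $n\le16\kappa$, set $L=-\infty$. Otherwise define
$$\hat u=\min\Big\{x:\hat F(x)+5\varepsilon\hat s(x)+12\varepsilon^2\ge\tfrac34\Big\},$$
$$B(l,u)=\hat\mu(l,u)-\frac{z\,\hat\sigma(f_{l,u})}{\sqrt n}-3\varepsilon^2(u-l),\qquad L=2\inf_{l\le\hat u}B(l,\hat u).$$

**Theorem 1 (Guaranteed coverage).** $L$ is a valid lower bound at level $\delta$ under either of the following choices:

(i) $\kappa=\ln(6/\delta)$ and $z=\sqrt{2\kappa}$, which we call the *default*;

(ii) $1-\Phi(z)+2\kappa^{-2/3}+5e^{-\kappa}\le\delta$.

**Remark 1.** The function $B(\cdot,\hat u)$ is concave between consecutive scores. Below the smallest score, it increases as $l$ decreases, because $3\varepsilon^2<1/4$. So when $n>16\kappa$, the infimum is attained at an observed score, and $L$ is finite without any bound on the support.

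### 5.2 Proof of Theorem 1

For $a,c\ge0$, define the inflated distribution functions
$$H_{a,c}=F+a\varepsilon s+c\varepsilon^2,\qquad \hat H_{a,c}=\hat F+a\varepsilon\hat s+c\varepsilon^2 .$$
They are right-continuous. The next two lemmas are proved in Supplementary Section 9.

**Lemma 2.** If $f$ takes values in an interval of length $R$, then each of
$$\sigma(f)\le\hat\sigma(f)+\sqrt{3/2}\,\varepsilon R,\qquad\hat\sigma(f)\le\sigma(f)+\sqrt{3/2}\,\varepsilon R$$
holds with probability at least $1-e^{-\kappa}$.

**Lemma 3.** For a fixed $x$, each of the following holds with probability at least $1-2e^{-\kappa}$.

(a) $H_{3,6}(x)\le\hat H_{5,12}(x)$.

(b) For all $y<x$, both $\hat H_{\sqrt2,3}(y)\le H_{3,6}(x-)$ and $\hat H_{5,12}(y)\le H_{7,25}(x-)$.

**Lemma 4.** For $l'\le l\le u\le u'$,
$$B(l,u')-B(l,u)\ge\int_u^{u'}\Big(\frac34-\hat H_{\sqrt2,3}\Big),\qquad B(l',u)-B(l,u)\ge\int_{l'}^{l}\Big(\frac14-\hat H_{\sqrt2,3}\Big).$$
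Moreover, $\hat\sigma(f_{l,u})\le\hat\sigma(f_{l',u'})$.

*Proof.* We have $f_{l,u'}-f_{l,u}=\int_u^{u'}\mathbf 1_{\{\cdot>x\}}\,dx$. Minkowski's inequality gives $\hat\sigma(f_{l,u'})\le\hat\sigma(f_{l,u})+\int_u^{u'}\hat s$. Combining this with (1) and $z/\sqrt n\le\sqrt2\varepsilon$ proves the first inequality. The second follows in the same way from $f_{l',u}-f_{l,u}=-\int_{l'}^l\mathbf 1_{\{\cdot\le x\}}\,dx$. The last holds because clipping does not increase pairwise differences. □

**Main idea.** The cut point $\hat u$ is random. We compare it with a nonrandom point $u^*\ge\hat u$ up to which $B(l,\cdot)$ is nondecreasing. Concentration is then needed only for the single function $f_{Q_1,u^*}$.

Assume $n>16\kappa$, and let $u^*=\min\{x:H_{3,6}(x)\ge3/4\}$. By Lemma 3 at $x=u^*$, with probability at least $1-4e^{-\kappa}$,
$$\hat u\le u^*\quad\text{and}\quad\hat H_{\sqrt2,3}(y)\le\tfrac34\ \text{ for all }y<u^*.\tag{2}$$

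If $u^*\ge Q_1$, let $f=f_{Q_1,u^*}$ and $R=u^*-Q_1$, and consider the event
$$\hat\mu(Q_1,u^*)-\mu(Q_1,u^*)\le z\sigma(f)/\sqrt n+\varepsilon^2R/3.\tag{3}$$
Under (i), it fails with probability at most $e^{-\kappa}$, by Bernstein's inequality. For (ii), put $v=n\sigma(f)^2$. If $\sqrt v\le R\kappa^{2/3}/3$, Chebyshev's inequality bounds the failure probability by $\kappa^{-2/3}$. Otherwise the Berry–Esseen inequality bounds it by $1-\Phi(z)+2\kappa^{-2/3}$.

Also require the first inequality of Lemma 2 for $f$. The total failure probability is at most $\delta$ under either choice. Since $\sqrt3+\frac13\le3$, this inequality and (3) give
$$B(Q_1,u^*)\le\mu(Q_1,u^*).$$

On these events there are two cases. If $\hat u<Q_1$, then $L\le2B(\hat u,\hat u)=\hat u<\theta$. If $\hat u\ge Q_1$, then (2), Lemma 4 and Lemma 1(a) give
$$L\le2B(Q_1,\hat u)\le2B(Q_1,u^*)\le2\mu(Q_1,u^*)\le\theta.\qquad\square$$

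### 5.3 High-Confidence Upper Bound and Two-Sided Interval

Negating the scores negates the IQM. Hence $U=-L(-X)$ is a valid upper bound, and every result below has a mirror image for $U$. Computing both bounds at level $\delta/2$ gives an interval $[L,U]$ with coverage at least $1-\delta$.

## 6 Optimality on Every Benchmark

### 6.1 Statement and Consequences

Define the neighborhood
$$\mathcal B_{\mathbf F}(\rho)=\Big\{\mathbf G:\ \sum_{k=1}^M-\ln A(F_k,G_k)\le\rho\Big\}.$$
With $N'$ runs per task, the data under $\mathbf F$ and under any member of this set have affinity at least $e^{-N'\rho}$. The radius is a total over all tasks, not an allowance for each task.

**Theorem 2 (Instance optimality).** There is a universal constant $C$ with the following property. For all $M\ge1$, $N\ge2$, $\kappa\ge1$, $0\le z\le\sqrt{2\kappa}$ and every benchmark $\mathbf F$, either the IQM is unbounded below on $\mathcal B_{\mathbf F}(C\kappa/N)$, or this set contains a benchmark $\mathbf G$ such that
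$$\Pr_{\mathbf F}\big(L\ge\theta(\mathbf G)\big)\ge1-6e^{-\kappa}.$$

**Corollary 1.** There is a universal $c>0$ such that the following holds for the default $L$. Let $L'$ be any valid lower bound at level $\delta'\le1/4$ that uses $N'$ runs per task, where
$$\frac{N'}{\ln(1/\delta')}\le c\,\frac{N}{\ln(1/\delta)}.$$
Then, for every benchmark $\mathbf F$ and every real $y$,
$$\Pr_{\mathbf F}(L'\ge y)\ge1-\delta'\quad\Longrightarrow\quad\Pr_{\mathbf F}(L\ge y)\ge1-\delta .$$

*Proof.* Take $c=1/(30C)$, and note that $\kappa\le2.3\ln(1/\delta)$. For every $\mathbf G\in\mathcal B_{\mathbf F}(C\kappa/N)$, the affinity between the laws of the data given to $L'$ exceeds $(\delta')^{1/10}$. If $\theta(\mathbf G)<y$, then $\Pr_{\mathbf G}(L'\ge y)\le\delta'$, which contradicts Property 2. So $\theta(\mathbf G)\ge y$ throughout the neighborhood, and Theorem 2 applies. □

The competitor $L'$ may be chosen with knowledge of $\mathbf F$ and $y$. Taking $\delta'=\delta$ shows that this knowledge saves at most a constant factor in runs. Taking $N'=N$ gives a comparison that is meaningful even with two runs: $L$ is as tight as every valid bound at level $\delta^{1/c}$.

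**Corollary 2 (Comparing two algorithms).** Consider independent runs of two algorithms, with IQMs $\theta_1$ and $\theta_2$. Suppose that a test uses $N'$ runs per task of each, and declares "$\theta_1>\theta_2$" with probability at most $\delta$ whenever that statement is false. Suppose also that it makes the declaration with probability at least $1-\delta$ for a given pair of benchmarks.

Compute the default bounds $L_1$ and $U_2$ at level $\delta/2$ from $N\ge\max\{2,60CN'\}$ runs per task. Then the rule "declare when $L_1>U_2$" has both properties.

*Proof.* Theorem 1 gives the first property. Here $\kappa=\ln(12/\delta)\le2.8\ln(1/\delta)$, so $e^{-2N'C\kappa/N}>\delta^{1/10}$. By Property 2, $\theta(\mathbf G^1)>\theta(\mathbf G^2)$ for all $\mathbf G^1,\mathbf G^2$ in the two neighborhoods of radius $C\kappa/N$. Apply Theorem 2 to $L_1$ and its mirror image to $U_2$. □

### 6.2 Proof of Theorem 2

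**Main idea.** We first bound $L$ from below by a nonrandom number. We then construct a nearby benchmark whose IQM is at most that number. We need one more lemma, proved in Supplementary Section 9.

**Lemma 5.** There is a universal $C_1>0$ such that, for fixed $l_0\le u_0$, with probability at least $1-e^{-\kappa}$,
$$\sup_{l_0\le l\le u_0}\int_l^{u_0}(\hat F-F)\le C_1D,\qquad D=\varepsilon\,\sigma(f_{l_0,u_0})+\varepsilon^2(u_0-l_0).$$

Put $t=C_1+5$, $K=3t$ and $C=120K^2$. Note that $\kappa/N=M\varepsilon^2$.

**Few samples.** Suppose that $\varepsilon>1/(18K)$. Let $G_k$ be the equal mixture of $F_k$ and a point mass at $y$. Then
$$\sum_k-\ln A(F_k,G_k)\le\tfrac12M\ln2\le CM\varepsilon^2,$$
and $\theta(\mathbf G)\to-\infty$ as $y\to-\infty$. This is the first alternative of the theorem. From now on, assume $\varepsilon\le1/(18K)$.

**A nonrandom bound on $L$.** Let $H=H_{K,K^2}$, and define the finite points
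$$l_0=\min\{x:H(x)\ge\tfrac14\},\qquad u_0=\min\{x:H(x)\ge\tfrac34\}.$$
Put $R=u_0-l_0$, and let $D$ be as in Lemma 5. Apply Lemma 3(b) at $l_0$ and at $u_0$, the second inequality of Lemma 2 to $f_{l_0,u_0}$, and Lemma 5. All of them hold with probability at least $1-6e^{-\kappa}$, and we work on this event.

Since $K\ge15$, Lemma 3(b) gives $\hat H_{\sqrt2,3}\le1/4$ on $(-\infty,l_0)$ and $\hat H_{5,12}<3/4$ on $(-\infty,u_0)$. Thus $\hat u\ge u_0$. By the definition of $\hat u$, we also have $\hat H_{\sqrt2,3}<3/4$ on $(-\infty,\hat u)$. Lemma 4 now gives three comparisons:

- If $u_0\le l\le\hat u$, then $B(l,\hat u)\ge B(l,l)=l/2\ge B(u_0,u_0)$.
- If $l\le u_0$, then $B(l,\hat u)\ge B(l,u_0)$.
- If $l\le l_0$, then $B(l,u_0)\ge B(l_0,u_0)$.

Therefore $L/2\ge\inf_{l_0\le l\le u_0}B(l,u_0)$. For such $l$, the two terms subtracted from $\hat\mu$ in $B(l,u_0)$ total at most
$$\sqrt2\varepsilon\big(\sigma(f_{l_0,u_0})+\sqrt{3/2}\,\varepsilon R\big)+3\varepsilon^2R\le5D.$$
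By (1) and Lemma 5,
$$L\ \ge\ u_0-2\int_{l_0}^{u_0}\Big(F-\frac14\Big)^+-2tD.\tag{4}$$

**A nearby benchmark.** Define three nondecreasing functions with values in $[0,1]$:
$$\varphi_1=\mathbf 1_{\{\cdot>l_0\}},\qquad\varphi_2=\mathbf 1_{\{\cdot>u_0\}},\qquad\varphi_3=(f_{l_0,u_0}-l_0)/R,$$
with $\varphi_3=0$ if $R=0$. Let $t_1=t_2=K$ and $t_3=t$. Set $\lambda_j=t_j\varepsilon/\sigma(\varphi_j)$ if $\sigma(\varphi_j)\ge8t_j\varepsilon$, and $\lambda_j=0$ otherwise. In both cases,
$$\lambda_j\le\tfrac18,\qquad\lambda_j\sigma(\varphi_j)\le t_j\varepsilon,\qquad\lambda_j\sigma(\varphi_j)^2\ge t_j\varepsilon\sigma(\varphi_j)-8t_j^2\varepsilon^2.\tag{5}$$

Put $\tau=40K^2\varepsilon^2\le1/8$ and
$$p_k=1-\tau-\sum_{j=1}^3\lambda_j\big(\varphi_j-\mathbb E_{F_k}\varphi_j\big)\ \ge\ \tfrac12 .$$
Let $G_k$ be the probability measure $p_k\,dF_k$ plus an atom of mass $\tau$ at $l_0$.

We have $A(F_k,G_k)\ge\mathbb E_{F_k}\sqrt{p_k}\ge1/\sqrt2$. Using $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$,
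$$-\ln A(F_k,G_k)\le2\big(1-A(F_k,G_k)\big)\le\tau+\tau^2+3\sum_j\lambda_j^2\operatorname{Var}_{F_k}(\varphi_j).$$
By (5), the sum over $k$ is at most $M(2\tau+9K^2\varepsilon^2)\le CM\varepsilon^2$. So $\mathbf G\in\mathcal B_{\mathbf F}(C\kappa/N)$.

**The IQM of this benchmark.** For $x\ge l_0$, the pooled CDF of $\mathbf G$ is
$$G(x)=F(x)+\tau\big(1-F(x)\big)+\sum_j\lambda_jc_j(x),\qquad c_j(x)=\frac1M\sum_k\operatorname{Cov}_{F_k}\big(\varphi_j,\mathbf 1_{\{\cdot>x\}}\big).$$
Nondecreasing functions of one variable have nonnegative covariance. Together with the Cauchy–Schwarz inequality, this gives $0\le c_j(x)\le\sigma(\varphi_j)s(x)$. Also, $\tau(1-F(x))\ge10K^2\varepsilon^2$ whenever $F(x)<3/4$.

First, $G(u_0)\ge3/4$. This is clear if $F(u_0)\ge3/4$. Otherwise, $c_2(u_0)=s(u_0)^2=\sigma(\varphi_2)^2$ and (5) give $G(u_0)\ge H(u_0)\ge3/4$.

Second, $F+\lambda_1c_1$ is nondecreasing, because it is the pooled CDF of the measures $(1-\lambda_1(\varphi_1-\mathbb E_{F_k}\varphi_1))\,dF_k$. By (5), its value at $l_0$ plus $9K^2\varepsilon^2$ is at least $H(l_0)\ge1/4$. Hence, on $[l_0,u_0)$,
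$$G\ge\max\{F,\tfrac14\}+J,\qquad J=\lambda_3c_3+K^2\varepsilon^2 .$$

Third, the right side is at most $3/4$ on this interval. Indeed, $J\le t\varepsilon s+K^2\varepsilon^2$, so $F+J\le H<3/4$ and $J\le1/2$. Consequently,
$$[G]-\tfrac14\ge(F-\tfrac14)^++J\quad\text{on }[l_0,u_0).$$

Finally, $\int_{l_0}^{u_0}c_3=R\,\sigma(\varphi_3)^2$. By (5) and $K^2-8t^2\ge t$,
$$\int_{l_0}^{u_0}J\ge t\varepsilon\,\sigma(f_{l_0,u_0})+(K^2-8t^2)\varepsilon^2R\ge tD.$$
Lemma 1(b) now shows that $\theta(\mathbf G)$ is at most the right side of (4). □

## 7 Comparisons

### 7.1 Comparison with the Normal Approximation

Consider a sequence of benchmarks with $n\to\infty$, in which $M$ and $N\ge2$ may vary in any way. Let $\sigma_*=\sigma(f_{Q_1,Q_3})$. Call the sequence *regular* if $\sigma_*>0$, $Q_3-Q_1=o(\sigma_*\sqrt n)$, and
$$Q(p+W/\sqrt n)-Q(p-W/\sqrt n)=o(\sigma_*)\quad\text{for }p\in\{\tfrac14,\tfrac34\}\text{ and every fixed }W>0.$$
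For example, it suffices that $\sigma_*$ stays bounded away from zero and that $F$ converges weakly to a law whose quantile function is continuous at both quartiles.

**Theorem 3.** Fix $z$ and $\kappa$, and let $\hat\theta=\mathrm{IQM}(\hat F)$. Along a regular sequence:

(a) $\sqrt n(\hat\theta-\theta)/(2\sigma_*)$ is asymptotically standard normal, and $\sqrt n(\hat\theta-L)/(2\sigma_*)\to z$ in probability. Thus, for every $y>0$,
$$\Pr\big(L\ge\theta-2y\sigma_*/\sqrt n\big)\to\Phi(y-z).$$

(b) With $z_\delta=\Phi^{-1}(1-\delta)$, every sequence of valid lower bounds $L'$ at level $\delta$ satisfies, for every $y>0$,
$$\limsup\Pr\big(L'\ge\theta-2y\sigma_*/\sqrt n\big)\le\Phi(y-z_\delta).$$

*Proof.* See Supplementary Section 10. □

For any $z>z_\delta$, choice (ii) of Theorem 1 is satisfied by a large enough fixed $\kappa$. Guaranteed coverage therefore costs an arbitrarily small fraction of the asymptotic width, even with two runs per task. Theorem 2 continues to hold, with this larger $\kappa$.

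### 7.2 Comparison with Confidence Bands

A *band* is a data-dependent CDF $G^+$ on $[0,1]$ such that $\Pr(F\le G^+\text{ everywhere})\ge1-\delta$ for every benchmark supported on $[0,1]$. It yields the lower bound $\mathrm{IQM}(G^+)$. The band may be non-uniform, may use the task labels, and may adapt to the variance.

**Theorem 4.** There is a universal $C'$ with the following property. Let $\delta\le1/8$, $M\ge8$, $n\ge C'\ln(1/\delta)$ and $g=\lfloor\min\{M/8,\sqrt n\}\rfloor$. There is a benchmark on $[0,1]$ on which every band, and the default $L$, satisfy
$$\Pr\Big(\theta-\mathrm{IQM}(G^+)\ge\frac1{96\sqrt{gn}}\Big)\ge\frac12,\qquad
\Pr\Big(\theta-L\le\frac{C'\ln(1/\delta)}{g\sqrt n}\Big)\ge1-\delta .$$

*Proof.* See Supplementary Section 11. □

For fixed $\delta$, the ratio of the two thresholds has order $\sqrt g$, that is, $\min\{M^{1/2},n^{1/4}\}$. A band must allow for an error at every score level at once. In the IQM, errors from tasks with different score ranges average out.

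### 7.3 Comparison with One Run per Task

**Proposition 1.** Let $N=1$ and $\delta\le1/8$. For every valid lower bound $L'$, there is a benchmark $\mathbf F$ such that
$$\Pr\big(L'\le\theta-1/(8\sqrt M)\big)\ge1/4,$$
although $\theta(\mathbf G)\ge\theta-4\rho/M$ for all $\mathbf G\in\mathcal B_{\mathbf F}(\rho)$ and all $\rho<M/8$.

*Proof.* See Supplementary Section 11. □

So no valid procedure satisfies the conclusion of Theorem 2 with $N=1$ for all $M$.

## 8 Discussion

The main limitation is the size of the constants. The default bound is trivial unless $n>16\ln(6/\delta)$. With only a few hundred scores, it may be looser than a DKW bound. Choice (ii) requires a large $\kappa$, so its benefit is asymptotic. We have not run experiments.

The optimality in Section 6 concerns the number of runs or the confidence level. It does not assert that widths at the same sample size and level agree up to a constant. Near a large gap, a small change in sample size can change the width greatly.

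We treat the tasks as fixed, and we do not cover unequal numbers of runs or dependence between runs. Reducing the constants while keeping Theorem 2 is the most useful next step.

## References

Agarwal, R., Schwarzer, M., Castro, P. S., Courville, A., & Bellemare, M. G. (2021). Deep reinforcement learning at the edge of the statistical precipice. *NeurIPS*.

Anderson, T. W. (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Stat. Inst.*

Berger, R. L., & Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA*.

Cai, T. T., Low, M. G., & Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*

Compton, S., & Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

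Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*

He, E. (2027). How many observations does a confidence interval need? arXiv:2612.40279.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.

Howard, S. R., Ramdas, A., McAuliffe, J., & Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*

Jordan, S. M., Chandak, Y., Cohen, D., Zhang, M., & Thomas, P. S. (2020). Evaluating the performance of reinforcement learning algorithms. *ICML*.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Ming, J., Ramdas, A., Shen, Y., Wang, R., & Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Móricz, F., Serfling, R. J., & Stout, W. F. (1982). Moment and probability bounds with quasi-superadditive structure for the maximum partial sum. *Ann. Probab.*

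Périer, R., Blanchard, G., Döhler, S., Durand, G., & Roquain, E. (2026). Confidence envelopes for the false discoveries with heterogeneous data. arXiv:2604.11812.

RLJ (2026). Confidence intervals for the interquartile mean. *Reinforcement Learning Journal*.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk*.

Romano, J. P., & Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.*

Shorack, G. R., & Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Spertus, J. V., Sridhar, M., & Stark, P. B. (2024). Sequential stratified inference for the mean. Preprint.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.*

Vlassis, N., & Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

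Zhu, Y., & Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

# Supplementary Materials

## 9 Proofs of Lemmas 2, 3 and 5

### 9.1 Estimating the Within-Task Variance (Lemma 2)

Rescale so that $R=1$. Choose $\lfloor N/2\rfloor$ disjoint pairs of runs in each task, which gives $P=M\lfloor N/2\rfloor\ge n/3$ pairs. The squared differences of $f$ over these pairs are independent and lie in $[0,1]$. Their average has mean $p=2\sigma(f)^2$. Averaging it over all choices of pairs gives $2\hat\sigma(f)^2$.

A variable $V\in[0,1]$ satisfies $\mathbb Ee^{\lambda V}\le\exp((e^\lambda-1)\mathbb EV)$. Jensen's inequality therefore gives, for every real $\lambda$,
$$\mathbb E\exp\big(2\lambda P\hat\sigma(f)^2\big)\le\exp\big(Pp(e^\lambda-1)\big).$$

If $p=0$, then $\hat\sigma(f)=0$ almost surely. Otherwise, for $q>0$, take $e^\lambda=\sqrt{q/p}$ and use $\lambda\ge1-e^{-\lambda}$. Markov's inequality shows that $2\hat\sigma(f)^2$ lies beyond $q$, on the side away from $p$, with probability at most $\exp(-P(\sqrt q-\sqrt p)^2)$.

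Choose $\sqrt q=\sqrt2\,(\sigma(f)\pm\sqrt{3/2}\,\varepsilon)$. If the lower value is nonpositive, the corresponding inequality is trivial. In all other cases, the exponent is $-3P\varepsilon^2\le-\kappa$. □

### 9.2 Comparing Inflated Distribution Functions (Lemma 3)

(a) By Bernstein's inequality and Lemma 2, with probability at least $1-2e^{-\kappa}$,
$$F(x)\le\hat F(x)+\sqrt2\varepsilon s(x)+\varepsilon^2/3,\qquad s(x)\le\hat s(x)+\sqrt{3/2}\,\varepsilon .$$
The claim follows from $3+\sqrt2\le5$ and $6+\frac13+(3+\sqrt2)\sqrt{3/2}\le12$.

(b) A task with $j$ scores at most $y$ contributes
$$\frac1M\Big(\frac jN+\frac{j(N-j)}{N(N-1)}\Big)$$
to $\hat F(y)+\hat s(y)^2$. This is nondecreasing in $j\in\{0,\dots,N\}$. So for $y<x$ and $\Delta=\hat F(x-)-\hat F(y)$, we have $\hat s(y)\le\hat s(x-)+\sqrt\Delta$. Since $a\varepsilon\sqrt\Delta\le\Delta+a^2\varepsilon^2/4$,
$$\hat H_{a,c}(y)\le\hat H_{a,c}(x-)+a^2\varepsilon^2/4 .$$

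Apply Bernstein's inequality and Lemma 2 to the indicator of $(-\infty,x)$, in the directions opposite to those in (a). With probability at least $1-2e^{-\kappa}$, for all $a,c\ge0$ and $y<x$,
$$\hat H_{a,c}(y)\le H_{a',c'}(x-),\qquad a'=a+\sqrt2,\quad c'=c+\frac{a^2}4+\sqrt{3/2}\,a+\frac13 .$$
For $(a,c)=(\sqrt2,3)$, we have $a'\le3$ and $c'\le6$. For $(a,c)=(5,12)$, we have $a'\le7$ and $c'\le25$. □

### 9.3 A Maximal Inequality (Lemma 5)

Assume $R=u_0-l_0>0$, and write $\sigma_0=\sigma(f_{l_0,u_0})$. Define
$$\omega(l)=\sigma(f_{l,u_0})^2/\sigma_0^2+(u_0-l)/R,$$
or $\omega(l)=2(u_0-l)/R$ if $\sigma_0=0$. This function is continuous and decreases strictly from $2$ to $0$ on $[l_0,u_0]$.

For $l<l'$, the nondecreasing functions $f_{l,l'}$ and $f_{l',u_0}$ sum to $f_{l,u_0}$ plus a constant. Their covariance is nonnegative in every task, so
$$\sigma(f_{l,l'})^2\le\sigma(f_{l,u_0})^2-\sigma(f_{l',u_0})^2 .$$

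For each $j\ge1$, divide $[l_0,u_0]$ into $2^j$ intervals over which $\omega$ changes by $2^{1-j}$. Each such interval $[l,l']$ has length at most $2^{1-j}R$ and satisfies $\sigma(f_{l,l'})^2\le2^{1-j}\sigma_0^2$. Apply Bernstein's inequality to $-f_{l,l'}$, with $\kappa+2j$ in place of $\kappa$:
$$\int_l^{l'}(\hat F-F)\le2^{(1-j)/2}\sigma_0\sqrt{\frac{2(\kappa+2j)}n}+2^{1-j}R\,\frac{\kappa+2j}{3n}.$$
The total failure probability over all these intervals is at most $\sum_{j\ge1}2^je^{-\kappa-2j}<e^{-\kappa}$.

Expand $\omega(l)/2$ in binary. This writes $[l,u_0]$, up to a null set, as a disjoint union that contains at most one interval from each level. Summing the displayed bounds over $j$ and using $\kappa\ge1$ gives $C_1(\varepsilon\sigma_0+\varepsilon^2R)$. □

## 10 Asymptotic Width (Proof of Theorem 3)

**Part (a).** Fix $W>2(5\sqrt\kappa+12\kappa)$. For $p\in\{1/4,3/4\}$, let
$$I_p=\big[Q(p-W/\sqrt n),\,Q(p+W/\sqrt n)\big].$$
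By Chebyshev's inequality, with probability at least $1-8/W^2$, we have $|\hat F-F|\le W/(2\sqrt n)$ at the four endpoints and at their left limits. On this event, since $\hat s\le1$:

- $\hat H_{5,12}<p$ to the left of $I_p$;
- $\hat F\ge p$ from the right endpoint of $I_p$ onward;
- $|\hat F-p|\le3W/(2\sqrt n)$ on the interior of $I_p$.

Hence $\hat u\in I_{3/4}$, and the empirical quartiles lie in $I_{1/4}$ and $I_{3/4}$. By Lemma 4 and (1), $B(\cdot,\hat u)$ is nonincreasing to the left of $I_{1/4}$ and nondecreasing to its right. So the infimum that defines $L$ may be restricted to $I_{1/4}$.

Both intervals have length $o(\sigma_*)$. Uniformly over $(l,u)\in I_{1/4}\times I_{3/4}$, it follows that
$$\hat\mu(l,u)=\hat\mu(Q_1,Q_3)+o(\sigma_*/\sqrt n),\qquad\hat\sigma(f_{l,u})=\hat\sigma(f_{Q_1,Q_3})+o(\sigma_*),$$
and that $\varepsilon^2(u-l)=o(\sigma_*/\sqrt n)$. Lemma 2, which holds for every $\kappa$, gives
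$$\hat\sigma(f_{Q_1,Q_3})=\sigma_*+O_P\big((Q_3-Q_1)/\sqrt n\big)=\sigma_*(1+o_P(1)).$$

Since $W$ can be arbitrarily large,
$$\hat\theta=2\hat\mu(Q_1,Q_3)+o_P(\sigma_*/\sqrt n),\qquad L=\hat\theta-2z\sigma_*/\sqrt n+o_P(\sigma_*/\sqrt n).$$
The statistic $\hat\mu(Q_1,Q_3)$ has mean $\theta/2$ and variance $\sigma_*^2/n$. Lyapunov's central limit theorem applies to it because $Q_3-Q_1=o(\sigma_*\sqrt n)$.

**Part (b).** Fix $y'>y$, and put $f=f_{Q_1,Q_3}$ and $\lambda=y'/(\sigma_*\sqrt n)$. Define
$$dG_k=\big(1-\lambda(f-\mathbb E_{F_k}f)\big)\,dF_k .$$
These are probability measures for large $n$, since $\lambda(Q_3-Q_1)\to0$. The covariance calculation of Section 6.2 gives
$$0\le G-F\le y'/\sqrt n,\qquad\int_{Q_1}^{Q_3}(G-F)=\lambda\sigma_*^2 .$$

The difference $[G]-[F]$ is nonnegative everywhere and equals $G-F$ on $[Q_1,Q(3/4-y'/\sqrt n))$. By Lemma 1(b) and regularity,
$$\theta(\mathbf G)\le\theta-2y'\sigma_*/\sqrt n+o(\sigma_*/\sqrt n).$$
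So for large $n$, the event in (b) has probability at most $\delta$ under $\mathbf G$.

The variables $\lambda(f(X_{k,i})-\mathbb E_{F_k}f)$ are independent, centered and uniformly small, with total variance $(y')^2$. The log-likelihood ratio of $\mathbf G$ to $\mathbf F$ therefore converges under $\mathbf F$ to $N(-(y')^2/2,(y')^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the event has probability at most $\Phi(y'-z_\delta)+o(1)$ under $\mathbf F$. Let $y'\downarrow y$. □

## 11 Proofs of Theorem 4 and Proposition 1

We use one consequence of Pinsker's inequality. If $\eta=1/(16\sqrt r)$, then the laws of $r$ independent Bernoulli$(1/2)$ draws and of $r$ independent Bernoulli$(1/2-\eta)$ draws are within total variation distance $\eta\sqrt{2r}<1/8$.

### 11.1 Confidence Bands (Theorem 4)

**The benchmark.** Let $q=\lfloor M/(8g)\rfloor$, so that $q\ge M/(16g)$. For each $j=1,\dots,g$, take $q$ tasks whose score is $(j-1)/g$ or $j/g$ with equal probability. Of the remaining tasks, let half (rounded down) always score $0$, and let the others always score $1$. Then $3/8\le F\le5/8$ on $[0,1)$, and $F$ is constant on each interval $I_j=[(j-1)/g,\,j/g)$.

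**The error of a band.** Put $\eta=1/(16\sqrt{qN})$ and $\gamma=q\eta/M$. Let $S$ be the set of indices $j$ for which $G^+<F+\gamma$ at the left endpoint of $I_j$.

Lowering the probability of the higher score in group $j$ by $\eta$ raises the pooled CDF on $I_j$ by $\gamma$. Under that modified benchmark, the band fails whenever $j\in S$. Hence, under the original benchmark,
$$\Pr(j\in S)\le\delta+1/8\le1/4 .$$
Markov's inequality gives $\Pr(|S|\ge2g/3)\le3/8$. So with probability at least $1/2$, we have $G^+\ge F$ everywhere and $G^+\ge F+\gamma$ on a subset of $[0,1)$ of length at least $1/3$. Since $F+\gamma\le3/4$ there, Lemma 1(b) gives
$$\theta-\mathrm{IQM}(G^+)\ge\frac{2\gamma}3=\frac1{24}\sqrt{\frac q{Mn}}\ge\frac1{96\sqrt{gn}} .$$

**The error of $L$.** If $C'$ is large enough, then $\varepsilon\le1/(18K)$. In Section 6.2 we then have $l_0=0$ and $u_0=1$. Each task has range at most $1/g$, so $\sigma(f_{0,1})\le1/(2g)$. With probability at least $1-\delta$, inequality (4) gives
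$$\theta-L\le2t\Big(\frac{\varepsilon}{2g}+\varepsilon^2\Big)\le\frac{3t\kappa}{g\sqrt n},$$
where we used $g\le\sqrt n$ and $\kappa\ge1$. Finally, $\kappa\le2.3\ln(1/\delta)$. □

### 11.2 One Run per Task (Proposition 1)

Let $\eta=1/(16\sqrt M)$. If every task is Bernoulli$(1/2-\eta)$, then the IQM is $1/2-2\eta$. By validity and the total variation bound, when the $M$ scores are independent fair bits,
$$\Pr(L'>1/2-2\eta)\le1/4 .$$
With probability at least $1/2$, at least half of these bits equal $1$. Hence some vector $x\in\{0,1\}^M$ with at least half of its entries equal to $1$ satisfies $\Pr(L'(x)\le1/2-2\eta)\ge1/4$. Let $\mathbf F$ be the benchmark in which task $k$ always scores $x_k$. Its IQM is at least $1/2$, which proves the first claim.

For the second claim, $G_k$ puts mass $A(F_k,G_k)^2\ge1+2\ln A(F_k,G_k)$ at $x_k$. So every $\mathbf G\in\mathcal B_{\mathbf F}(\rho)$ has pooled CDF $G\le F+\Delta$, where $\Delta=2\rho/M<1/4$. Therefore
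$$\theta(\mathbf G)\ge2\int_{1/4}^{3/4}Q(p-\Delta)\,dp\ge\theta-2\Delta.\qquad\square$$
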